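# Tainted but Finite: Finite Controllability of Shallow Equality Constraints in Warded Datalog+/-

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontological query answering ranges over all models of a database and a set of constraints, including the infinite ones. The constraints are *finitely controllable* if ranging over finite models gives the same answers. The main decidable classes of tuple-generating dependencies (TGDs) have this property, but a single equality-generating dependency (EGD) can destroy it, even one that is harmless in the sense of Bellomarini and Sallinger. We ask whether their syntactic condition, *safe taintedness*, protects finite reasoning, and which other equality constraints do.

We introduce *shallow* EGDs, under which the values determined by a given set of values are all reached in a bounded number of steps. They include the safely tainted EGDs, provided that taint is shared among the occurrences of an existential variable. We prove that negation-free warded TGDs with shallow EGDs are finitely controllable. For fixed rules and query, countermodels of size exponential in a polynomial of the data suffice, and can be necessary. For functional dependencies with non-empty left-hand sides over a typed schema, the condition is exact and decidable. Either they are shallow, and finitely controllable with every set of typed warded TGDs, or finite controllability fails already with typed inclusion dependencies.

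## 1 Introduction

A query $Q$ is entailed by a database $D$ and a set of constraints $\Sigma$ if it holds in every model of $D\cup\Sigma$. Chase-based reasoners implement this notion, and so they take infinite models into account. The intended domain, be it a register of companies or an assembly line, is normally finite. Unless $\Sigma$ is finitely controllable, a reasoner may therefore reject a query that is true in every intended model.

Bellomarini and Sallinger [7] extend Warded Datalog$^\pm$ with *harmless* EGDs, for which the chase is a homomorphic image of the chase of the TGDs alone (see also [6]). They also give a syntactic test, *safe taintedness*, which forbids joins on the positions whose nulls an EGD may change. To our knowledge, neither notion has been studied over finite models. The two behave differently there.

**Example 1.1.**

$$\mathit{component}(x)\to\exists y\ \mathit{partOf}(x,y),\mathit{component}(y)\tag{$\sigma_1$}$$
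$$\mathit{component}(x)\to\exists u\ \mathit{madeAt}(x,u)\tag{$\sigma_2$}$$
$$\mathit{partOf}(x,z),\mathit{partOf}(y,z)\to x=y\tag{$\eta_1$}$$
$$\mathit{partOf}(x,y),\mathit{partOf}(y,z),\mathit{madeAt}(x,u),\mathit{madeAt}(z,v)\to u=v\tag{$\eta_2$}$$

*Each component goes into another one and is made at some plant. By $\eta_1$, a component has at most one direct part. By $\eta_2$, components two levels apart come from the same plant.* ∎

Let $D=\{\mathit{component}(\mathit{bolt})\}$, from which the TGDs generate an infinite chain. First add $\eta_1$ alone. It never equates a null with anything, so it is harmless. However, in a finite model the chain must repeat, and $\eta_1$ forces the first repetition to occur at *bolt*. Thus $\exists x\,\mathit{partOf}(x,\mathit{bolt})$ holds in all finite models and fails in the chase. This phenomenon is classical [8].

Now add $\eta_2$ instead, which is safely tainted. In the chase two plants alternate, so the query $\mathit{partOf}(x,y),\mathit{madeAt}(x,u),\mathit{madeAt}(y,u)$ is false. Closing the chain into an even cycle gives a finite countermodel. Closing it into an odd cycle, however long, merges the plants and makes the query true. So the usual recipe for finite models, which is to avoid short cycles, does not suffice. We show that a correct way of closing the chase nevertheless always exists.

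**Contribution.** All rules in this paper are negation-free.

1. We introduce **shallow EGDs**. They include the safely tainted ones, under a convention on existential variables given in Section 2 (Theorem 3.4).
2. We prove **finite controllability** for shallow EGDs with warded TGDs, and more generally with weakly frontier-guarded TGDs (Theorem 4.1). Arities and EGD bodies are arbitrary, and the TGDs may join on tainted positions. For fixed rules and query, countermodels with $2^{\mathrm{poly}(|D|)}$ values suffice. Safely tainted warded rules can force that many (Theorem 4.8).
3. We prove a **decidable dichotomy for functional dependencies** with non-empty left-hand sides over a typed schema. They are finitely controllable with all typed warded TGDs if and only if they are shallow (Theorem 5.1). For keys, this amounts to the acyclicity of a simple graph (Corollary 5.3).

**Overview.** Section 2 fixes notation. Section 3 discusses earlier work and defines shallow EGDs. Section 4 builds the finite models, and Section 5 proves the dichotomy. Section 6 concludes.

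## 2 Preliminaries

**Relational foundations.** *Values* are constants and nulls. An *instance* is a possibly infinite set of facts over values. A *database* is a finite instance without nulls. A *position* is an argument place of a relation, and $f[p]$ is the value of the fact $f$ at position $p$. A *match* of a set of atoms is a homomorphism into an instance that fixes the constants. If $\lambda$ is a colouring of the nulls of $I$, then $I/\lambda$ is obtained by identifying nulls of equal colour.

**Dependencies and queries.** We consider finite sets $\Sigma=\Sigma_T\cup\Sigma_E$ of TGDs $\phi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$ and EGDs $\phi\to x=y$. An *inclusion dependency* is a TGD with one body atom and one head atom, neither containing a constant or a repeated variable. A *functional dependency* (FD) $X\to p$ is the EGD stating that two facts of a relation that agree on the positions $X$ also agree on $p$. We always assume $X\neq\emptyset$.

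A *query* $Q$ is a finite union of Boolean conjunctive queries (BCQs). A *countermodel* is an instance that contains $D$, satisfies $\Sigma$ and falsifies $Q$. The set $\Sigma$ is *finitely controllable* if, for all $D$ and $Q$, there is a finite countermodel whenever there is a countermodel. We write $C$ for the set of constants of $D$, $\Sigma$ and $Q$, and $n=|C|$. The number $m\ge2$ bounds the total number of symbols in $\Sigma$ and $Q$.

**Wardedness.** A body variable of a dependency is *harmful* if all its body positions are affected. The *affected* positions form the least set containing the positions of existential variables and the head positions of harmful variables of TGDs. A harmful variable that occurs in the head of a TGD is *dangerous*.

The set $\Sigma_T$ is *weakly frontier-guarded* [3] if the dangerous variables of each TGD occur together in one body atom, the *ward*. It is *warded* [15] if, in addition, the ward shares no harmful variable with the other body atoms. Sets of inclusion dependencies are warded.

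**Types and taintedness.** A *typing* assigns types to some of the positions. An instance is *well typed* if each null occurs only in typed positions, all of one type. Constants may occur anywhere. The *canonical typing* of $\Sigma$ is the finest partition of the affected positions into types such that:

- in each TGD, the positions of any one dangerous or existential variable have the same type;
- in each EGD $\phi\to x=y$ with both $x$ and $y$ harmful, all positions of $x$ and $y$ have the same type.

A type is *tainted* if it contains a position of a harmful variable that some EGD equates.

In [7], taint starts at these positions and spreads along the TGDs, from body to head and back. *Safe taintedness* requires that no tainted position holds a constant, or a variable that is repeated in the body of its dependency, whether TGD or EGD. We adopt one convention: taint is also shared among the positions of an existential variable, since they receive the same null. This changes nothing when each existential variable occurs once. With this convention, every position of a tainted type is tainted in the sense of [7]. We use the definitions of [7] but none of its theorems.

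## 3 Adding EGDs to Finite Reasoning

### 3.1 Prior Work

Without EGDs, finite controllability is known for inclusion dependencies [19], for guarded and weakly guarded TGDs [4], and for frontier-guarded [5], sticky [14] and shy [2] TGDs.

With EGDs, the known results restrict the TGDs or the arity. Rosati [19] proves finite controllability for foreign keys with one key per relation. He also shows that finite query answering is undecidable for non-conflicting keys and inclusion dependencies. Amarilli and Benedikt [1] handle arbitrary FDs with *unary* inclusion dependencies, after closing them under the cycle rule of [10]. Ibáñez-García, Lutz and Schneider [16] use such a closure for Horn description logics. These results are incomparable with ours, since we allow all warded TGDs and ask which EGDs can be added to them.

The closest results in logic concern equivalence relations, which a safely tainted key can represent by giving each element a class identifier. Danielski and Kieroński [11] prove the finite model property for the unary negation fragment with equivalences, and for a one-dimensional guarded negation fragment. Fiuk [13] proves it for the equality-free guarded fragment with nested equivalences. Neither treats general EGDs or equalities that trigger further equalities.

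We borrow three ideas. The closure operator below is analogous to the algebraic closure that Cherlin, Shelah and Shi [9] use to construct universal graphs. Lemma 4.5 is the standard argument for weak colouring numbers [17]. Lemma 4.6 is a quantitative form of restricted homomorphism duality [18], proved by truncating ancestries as in [19, 4, 14]. The new ingredients are the folding that preserves EGDs (Section 4.3) and the converse (Section 5).

### 3.2 The Role of Wardedness

Safe taintedness does not preserve finite controllability for every class of TGDs.

**Example 3.1.**

$$a(x)\to\exists x'\,s(x,x'),a(x')\qquad b(y)\to\exists y'\,t(y,y'),b(y')\qquad a(x),b(y)\to\exists u\,\mathit{cell}(x,y,u)$$
$$\mathit{cell}(x,y,u),s(x,x'),t(y,y'),\mathit{cell}(x',y',v)\to u=v$$

*The TGDs are sticky and shy, and generate a grid. The EGD is safely tainted, and gives each diagonal one value.* ∎

Let $D=\{a(0),b(0)\}$, and let $Q$ be $\mathit{cell}(0,0,u),s(z,x),\mathit{cell}(x,0,u)$. The infinite grid with distinct values on distinct diagonals is a countermodel. In a finite model, choose an infinite $t$-walk $(y_i)$ through $b$ and an eventually periodic $s$-walk $(x_i)$ through $a$, both starting at $0$. If $p\geq1$ is the period, the diagonals $(x_i,y_i)_i$ and $(x_{i+p},y_i)_i$ meet. They therefore carry the same value, and $Q$ holds.

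### 3.3 Shallow EGDs

Glue two copies of a model along the constants and a set $S$ of nulls. The EGDs may force further nulls to be equal to their twins, and these equalities may force others. We ask how long this can go on.

A *path* of an EGD $\phi\to x=y$ is a sequence of distinct variables, leading from $x$ to $y$, in which consecutive variables share an atom of $\phi$. A match of $\phi$ *escapes* $S$ if it maps all variables of some path to nulls outside $S$.

**Definition 3.2.** *For an instance $M\models\Sigma_E$ and a set $S$ of nulls, let $\delta(S)$ consist of $S$ and all nulls $h(x)$, where $h$ is a match in $M$ of the body of an EGD $\phi\to x=y$ that does not escape $S$. The set $S$ is* closed *if $\delta(S)=S$, and its* closure *is $\mathrm{cl}(S)=\bigcup_j\delta^j(S)$.*

*Given a typing, $\Sigma_E$ has* depth at most $k$ *if $\mathrm{cl}(S)=\delta^k(S)$ for every well-typed $M\models\Sigma_E$ and every $S$. It is* shallow *if this holds for some $k$, and* deep *otherwise.*

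Until Section 5, the typing is the canonical one. The operator $\delta$ is monotone, and $\mathrm{cl}(S)$ is the least closed superset of $S$. The *stage* of $a\in\mathrm{cl}(S)$ is the least $j$ with $a\in\delta^j(S)$. For an FD $X\to p$, the operator simply adds the null $f[p]$ when all values of $f$ on $X$ are constants or lie in $S$.

**Lemma 3.3.** *If $M\models\Sigma_E$ has at most $n$ constants and $S$ is finite, then $|\delta(S)|+n+2\le(|S|+n+2)^{2m}$.*

*Proof.* Let $h,h'$ be matches of the same EGD body that do not escape $S$, with $h(x)$ and $h'(x)$ nulls outside $S$. Suppose they send the same set $V$ of variables to constants or into $S$, and agree on $V$. Deleting $V$ disconnects $x$ from $y$. So the map that equals $h$ on the component of $x$, and $h'$ elsewhere, is again a match. Hence $h(x)=h'(y)=h'(x)$. Counting the EGDs and the restrictions to $V$ gives $|\delta(S)|\le|S|+m(|S|+n+1)^m$, which implies the claim. ∎

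### 3.4 A Syntactic Condition

The *taint graph* has the tainted types as vertices. It has an edge $s\to t$ if some EGD equates two harmful variables of type $t$, and has a third harmful variable that occurs in two body atoms and has a position of type $s$.

**Theorem 3.4.** *If the taint graph has no walk with more than $k$ vertices, then $\Sigma_E$ has depth at most $k$. In particular, safely tainted EGDs have depth at most $1$.*

*Proof.* In a well-typed instance, only harmful variables are mapped to nulls. So every null of positive stage has a tainted type.

Let $a=h(x)$ have stage $j+1\ge2$, where $h$ does not escape $\delta^j(S)$. Since $a\notin\delta^j(S)$, the match $h$ escapes $\delta^{j-1}(S)$. Take a shortest path witnessing this. It contains a variable $v$ such that $h(v)$ has stage exactly $j$. This is an inner variable of a shortest path, so it occurs in two atoms. Thus there is an edge from the type of $h(v)$ to the type of $a$. A null of stage $k+1$ would therefore give a walk with $k+1$ vertices.

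Under safe taintedness, the graph has no edges. ∎

## 4 Finite Models with Shallow EGDs

**Theorem 4.1.** *Let $\Sigma_T$ be weakly frontier-guarded, and let $\Sigma_E$ have depth at most $k$, where $k\geq 1$. Then $\Sigma$ is finitely controllable. If there is a countermodel for $D$ and $Q$, there is one with at most $2^{(n+2)^{m^{O(k)}}}$ values.*

We unravel a countermodel into a tree of closed sets and then fold the tree. The folding gives each null a finite name. Closed sets determine what a name records, so that no EGD can equate two different names.

### 4.1 Unravelling along Closed Sets

**Lemma 4.2.** *If there is a countermodel, there is a countable, well-typed one whose constants lie in $C$.*

*Proof.* Take a countable countermodel $M_0$. Discard every fact that has a value outside $C$ in a non-affected position. In the remaining facts, replace each value $a\notin C$ in a position of type $t$ by a null $(a,t)$. The result $M$ is well typed and contains $D$. Erasing the types maps $M$ homomorphically to $M_0$, so $Q$ is false in $M$.

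Given a match of a TGD body in $M$, project it to $M_0$ and choose witnesses there. Each head variable either takes a value in $C$, or is dangerous or existential. In the latter case all its positions are affected and have one type. So the head facts survive, and they extend the given match.

For an EGD, both sides project to the same value. If this value is not in $C$, then both variables are harmful and have the same type. In either case the two sides are equal in $M$. ∎

Fix such a countermodel $M$. We make two adjustments.

First, turn the nulls of $\mathrm{cl}(\emptyset)$ into fresh constants and add them to $C$. Now $\emptyset$ is closed. Let $n'$ be the new size of $C$, and let $w\ge1$ bound the size of the closure of any $m$ nulls. By Lemma 3.3, we can take
$$z:=w+n'+2\le(n+2)^{m^{O(k)}}.\tag{1}$$

Second, for each TGD $\sigma:\phi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$, add to $M$ an auxiliary relation $\mathit{no}_\sigma$. It holds the tuples $\mathbf a$ with $M\not\models\exists\mathbf z\,\psi(\mathbf a,\mathbf z)$. Let $Q'$ consist of the BCQs of $Q$ and the BCQs $\phi(\mathbf x,\mathbf y),\mathit{no}_\sigma(\mathbf x)$. All of them are false in $M$. Auxiliary relations are ignored for the purposes of typing.

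**The unravelling.** Consider the tree of all finite sequences $X_0X_1\cdots X_l$, where $X_0=\emptyset$ and each $X_i$ is the closure of at most $m$ nulls of $M$. The *label* of a node is its last set. For each null $a$ of $M$, consider the nodes whose label contains $a$. For each connected component of this set of nodes, create one copy of $a$ and put it in the *bags* of those nodes. The map $\pi$ from copies to originals is a bijection from each bag to its label, and we let it fix $C$. The instance $U$ contains, for each node, the copies of all facts of $M$ over its label and $C$.

Then $U$ is well typed and contains $D$. It falsifies $Q'$, because $\pi$ is a homomorphism.

A null $a$ of $U$ is *born* at the highest node whose bag contains it. Let $B(a)$ be that bag. Since the nodes containing a null are connected, we have:

> **(T)** If $a$ and $b$ share a bag, then their birth nodes are comparable. If, moreover, $b$ is born at or above the birth node of $a$, then $b\in B(a)$.

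Put $R_0(a)=\{a\}$ and $R_{j+1}(a)=\bigcup_{b\in R_j(a)}B(b)$. These sets increase with $j$, and $|R_j(a)|\le w^j$.

**Lemma 4.3.** *Let $a_0,\dots,a_l$ be nulls born in the subtree rooted at the birth node of $a_l$, such that consecutive ones share a bag. Then $a_l\in R_l(a_0)$.*

*Proof.* Take a shortest such sequence from $a_0$ to $a_l$. Suppose that some $a_{i+1}$ is born strictly below $a_i$, and take the largest such $i$. Then $i+1<l$, and by (T) both $a_i$ and $a_{i+2}$ lie in $B(a_{i+1})$. So $a_{i+1}$ can be omitted, a contradiction. Hence $a_{i+1}\in B(a_i)$ for all $i$. ∎

**Lemma 4.4.** *The instance $U$ satisfies $\Sigma_E$. In $U$, we have $\mathrm{cl}(S)\subseteq\bigcup_{s\in S}R_{km}(s)$ for every set $S$ of nulls.*

*Proof.* Let $h$ be a match of an EGD body in $U$, so that $\pi h(x)=\pi h(y)$. If this value is a constant, then $h(x)=h(y)$. Otherwise, let $\nu$ be any node whose label omits $\pi h(x)$. The label is closed in $M$, so $\pi h$ escapes it. This gives:

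> **(E)** Some path of the EGD is mapped by $h$ to nulls outside the bag of $\nu$. Consecutive ones share a bag, so they all occur in a single component of the tree with $\nu$ removed.

If $h(x)$ and $h(y)$ were different copies of one null, some node between them would omit that null from its label. This contradicts (E), so $U\models\Sigma_E$.

Next, let $a=h(x)$ be a null, where $h$ does not escape $S$. The root bag is empty, so the birth node of $a$ has a parent $\nu$, and the label of $\nu$ omits $\pi(a)$. By (E), some path is mapped to nulls born in the subtree rooted at the birth node of $a$. One of them is some $s\in S$, and Lemma 4.3 gives $a\in R_m(s)$. Thus $\delta(S)\subseteq\bigcup_{s\in S}R_m(s)$. Finally, $\mathrm{cl}(S)=\delta^k(S)$, because $U$ is a well-typed model of $\Sigma_E$. ∎

### 4.2 Folding without EGDs

**Lemma 4.5.** *Let $\rho=km+1$. There is a colouring $\gamma$ of the nulls of $U$, with a set $\Gamma$ of $w^{2\rho}$ colours, that is injective on every set $R_\rho(a)$.*

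*Proof.* Well-order the nulls so that those born at smaller depth come first. Greedily give each null $b'$ a colour different from those of the earlier nulls in $R_{2\rho}(b')$.

Let $b,b'\in R_\rho(a)$, with $b$ earlier. Both are born on the branch from the root to the birth node of $a$, and $b$ is born at or above $b'$. Lemma 4.3 applies to the sequence that leads from $b'$ back to $a$ and on to $b$. So $b\in R_{2\rho}(b')$, and $\gamma(b)\ne\gamma(b')$. ∎

**Lemma 4.6.** *Expand $U$ by any unary relations. Let $\mathcal Q$ be a set of $q\geq1$ BCQs that are false in the expansion, each with at most $m$ variables and $3m$ atoms. There is a colouring $\lambda$ by strings of $(q+\log|\Gamma|)\,z^{O(m)}$ bits such that all BCQs of $\mathcal Q$ are false in $U/\lambda$.*

*Proof.* Enumerate each $B(a)$ as $p_1(a),\dots,p_r(a)$. The colour $\lambda_0(a)$ records:

- $\gamma(a)$, the number $r$, and the indices $e$ such that $p_e(a)$ is born strictly above $a$;
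- for each subset of the atoms of a BCQ in $\mathcal Q$, which partial maps from its variables to $\{1,\dots,r\}\cup C$ extend to a match in $U$, reading $e$ as $p_e(a)$.

Put $\lambda_{d+1}(a)=(\lambda_d(a),\lambda_d(p_1(a)),\dots,\lambda_d(p_r(a)))$ and $\lambda=\lambda_{2m}$. The second item takes at most $q\,2^{3m}z^m$ bits, and $\lambda(a)$ consists of at most $(w+1)^{2m}$ colours $\lambda_0$. This gives the size bound.

Suppose that a BCQ of $\mathcal Q$ has a match $h$ in $U/\lambda$. Call a variable *ground* if $h$ maps it to a constant. The other variables are initially *live*, and we retire them one at a time. We maintain a partition of the atoms into *pieces*, with a match $h_i$ of each piece in $U$, such that:

1. each $h_i$ agrees with $h$ on the ground variables, and maps its live variables to nulls of one bag;
2. each retired variable occurs in only one piece;
3. all images $h_i(v)$ of a live variable $v$ have the same colour $\lambda_d$, where $d$ is $m$ plus the number of live variables.

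Initially each piece is one atom, and $h_i$ is given by a preimage of its image under $h$. A repeated variable gets a single value, since by (T) the colouring $\gamma$ is injective on the nulls of a fact.

For live variables, write $v\succ v'$ if some $h_i(v')$ is born strictly above $h_i(v)$. We claim that $\succ$ is acyclic. Suppose $v_0\succ v_1\succ\dots\succ v_l=v_0$ with $1\le l\le m$, and let $a_0$ be an image of $v_0$. Assume that $a_j$ has the $\lambda_{d-j}$-colour of the images of $v_j$. By (T), the step $v_j\succ v_{j+1}$ is witnessed by an equation $h_i(v_{j+1})=p_e(h_i(v_j))$. Then $a_{j+1}=p_e(a_j)$ is born strictly above $a_j$, and has the $\lambda_{d-j-1}$-colour of the images of $v_{j+1}$. In the end, $a_l\in R_m(a_0)$, $a_l\ne a_0$ and $\gamma(a_l)=\gamma(a_0)$. This contradicts Lemma 4.5.

So there is a live variable $v$ such that no $v'$ satisfies $v'\succ v$. Let $a$ be one of its images, and consider any piece containing $v$. By (T), each live variable $v'$ of the piece, including $v$, has an image of the form $p_e(h_i(v))$. Since $\lambda_0(a)=\lambda_0(h_i(v))$, the piece has a match $h_i'$ that sends each such $v'$ to the corresponding $p_e(a)$ and leaves the ground variables unchanged.

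The nulls $h_i'(v')$ and $h_i(v')$ have the same colour $\lambda_{d-1}$. As $\gamma$ is injective on $B(a)$, the null $h_i'(v')$ does not depend on $i$. The matches $h_i'$ therefore combine. We merge their pieces and retire $v$, which preserves conditions 1–3.

When no live variable remains, the pieces share only ground variables. Their matches combine into a match of the whole BCQ in $U$, a contradiction. ∎

### 4.3 Folding with EGDs

The quotient $U/\lambda$ may violate the EGDs, and enforcing them afterwards may make the query true. We now construct a quotient that satisfies them from the start.

*Proof of Theorem 4.1.* For nulls $a,b$ of $U$, define
$$Z(b)=\mathrm{cl}\bigl(\{s: b\notin R_{km}(s)\}\bigr),\qquad \mathit{view}(a)=\{b:a\notin Z(b)\}.$$
Lemma 4.4 gives $b\notin Z(b)$. Hence
$$a\in\mathit{view}(a)\subseteq R_{km}(a).$$
If two nulls $a,a'$ occur in one fact, then by (T) one of them, say $a'$, lies in $B(a)$. Both views are then contained in $R_\rho(a)$. Therefore:

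> **(V)** If $a$ and $a'$ occur in one fact, then $\gamma$ is injective on $\mathit{view}(a)\cup\mathit{view}(a')$.

**Forbidden queries.** Put $\gamma(c)=c$ for the constants. Expand $U$ with the following unary relations. For $\alpha\in\Gamma\cup C$, the relation $T_\alpha$ holds the values $a$ with $\gamma(a)=\alpha$. For $g\in\Gamma$, the relation $A_g$ holds the nulls whose view contains a null of colour $g$, and $\bar A_g$ holds all other values.

Let $\mathcal Q$ consist of the BCQs of $Q'$ and the following BCQs, for each EGD $\phi\to x=y$, taken in both orientations:

- **(F1)** $\phi\wedge T_\alpha(x)\wedge T_\beta(y)$, for $\alpha\ne\beta$;
- **(F2)** $\phi\wedge A_g(x)\wedge\bigwedge_{v\in V}\bar A_g(v)$, for $g\in\Gamma$ and each set $V$ of variables that meets every path of the EGD.

The queries (F1) are false in $U$, since $U\models\Sigma_E$. For (F2), let $h$ be a match of $\phi$ such that $\mathit{view}(h(x))$ contains a null $b$ of colour $g$. Then $h(x)$ lies outside the closed set $Z(b)$, so $h$ escapes $Z(b)$. Thus a whole path is mapped into $A_g$, and $V$ is not mapped into $\bar A_g$. So these queries are false as well.

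**The model.** Let $\lambda$ be given by Lemma 4.6 for $\mathcal Q$. Define
$$\mathit{name}(a)=\Bigl(\gamma(a),\ \{(\gamma(b),\lambda(b)):b\in\mathit{view}(a)\}\Bigr),\qquad N=U/\mathit{name}.$$
We identify the nulls of $N$ with names. By (V), the second component of a name is a partial function on $\Gamma$. Its value at $\gamma(a)$ is $\lambda(a)$. So $N$ maps homomorphically to $U/\lambda$, and all of $\mathcal Q$ is false in $N$. In particular, $Q$ is false, and clearly $D\subseteq N$. Note also that the name of a null determines which of the new unary relations contain it.

**The EGDs hold.** Let $h$ be a match of an EGD body $\phi$ in $N$. By (F1), $h(x)$ and $h(y)$ are either the same constant or names with the same first component. In the second case, let $(g,\ell)$ belong to the second component of $h(x)$.

By (F2), the set of variables that $h$ maps into $\bar A_g$ misses some path $x=v_0,\dots,v_l=y$. Take an atom containing $v_i$ and $v_{i+1}$, and a preimage in $U$ of its image. This fact contains nulls $a,a'$ named $h(v_i)$ and $h(v_{i+1})$. Both their views contain a null of colour $g$, and by (V) it is the same null. So $h(v_i)$ and $h(v_{i+1})$ have the same entry at $g$.

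Following the path, we find $(g,\ell)$ in $h(y)$. By symmetry, $h(x)=h(y)$.

**The TGDs hold.** Let $h$ be a match in $N$ of the body of $\sigma:\phi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. Non-affected positions of $N$ hold only constants. So the variables of $\mathbf x$ that are mapped to nulls are dangerous, and occur in the ward. Hence $h(\mathbf x)$ has a preimage $\mathbf a$ in $U$ whose nulls lie in the bag of one node $\nu$.

If $\mathit{no}_\sigma(\pi\mathbf a)$ were in $M$, then $\mathit{no}_\sigma(\mathbf a)$ would be in $U$, and $Q'$ would hold in $N$. So $M\models\psi(\pi\mathbf a,\mathbf b)$ for some $\mathbf b$. The node $\nu$ has a child labelled by the closure of the nulls of $\pi\mathbf a$ and $\mathbf b$. This child provides witnesses for $\mathbf a$ in $U$. Their images are witnesses for $h(\mathbf x)$ in $N$.

**Size.** Both $|\Gamma|$ and $|\mathcal Q|$ are at most $z^{O(km)}$, and a view has at most $w^{km}$ elements. A name thus takes $z^{O(km)}$ bits. The bound follows from (1). ∎

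**Corollary 4.7.** *Warded TGDs with safely tainted EGDs, under the convention of Section 2, are finitely controllable. Countermodels with $2^{(n+2)^{m^{O(1)}}}$ values suffice. In particular, query answering over finite models is decidable for this class.*

### 4.4 A Lower Bound

**Theorem 4.8.** *For each $d\ge1$ there is a warded, safely tainted set $\Sigma_d$ of size polynomial in $d$ with the following property. For each $n\ge2$ there is a database $D$ with $n$ constants such that $D\cup\Sigma_d$ is satisfiable and all its models have at least $2^{n^d-2}$ values.*

*Proof.* The database linearly orders its constants, gives their successor relation and endpoints, and marks two of them with *bit*. Datalog rules of size polynomial in $d$ define the set *idx* of all $d$-tuples, and the lexicographic relations *first*, *succ* and *less* on it. We identify these tuples with $1,\dots,L$, where $L=n^d$. With $i,j,l$ standing for $d$-tuples of variables, add:
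$$\begin{aligned}
\mathit{first}(i)&\to\exists x\ \mathit{node}(x,i)\\
\mathit{node}(x,i),\mathit{succ}(i,j),\mathit{bit}(b)&\to\exists y\ \mathit{child}(x,y,i,j,b)\\
\mathit{child}(x,y,i,j,b)&\to\mathit{node}(y,j),\mathit{val}(y,i,b)\\
\mathit{node}(x,i),\mathit{idx}(l)&\to\exists u\ \mathit{val}(x,l,u)\\
\mathit{child}(x,y,i,j,b),\mathit{less}(l,i),\mathit{val}(x,l,u),\mathit{val}(y,l,v)&\to u=v.
\end{aligned}$$
The TGDs are warded. Taint reaches only the last positions of *val*, *child* and *bit*, on which no rule joins. A complete binary tree is a model, if each node stores the bits leading to it and a fixed bit at every other index.

In any model, each bit string $b_1\cdots b_{L-1}$ labels a *child*-walk $x_1,\dots,x_L$. For $l\le L-2$, the EGD carries $b_l$ from $x_{l+1}$ to $x_L$, so $b_l$ is the only value $u$ with $\mathit{val}(x_L,l,u)$. Thus $x_L$ determines $b_1\cdots b_{L-2}$. ∎

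So Corollary 4.7 needs both its exponential dependence on the data and its doubly exponential dependence on the rules.

## 5 Shallow vs Deep Functional Dependencies

Fix a schema of maximal arity $r$ in which every position has a type, and a set $F$ of FDs. Depth now refers to this typing. A TGD is *typed* if each of its variables occurs in positions of a single type. Typed TGDs may use additional relations with typed positions.

**Theorem 5.1.** *For a set $F$ of FDs with non-empty left-hand sides over a typed schema, the following are equivalent, and it is decidable whether they hold.*

1. *$F$ is shallow.*
2. *$\Sigma_T\cup F$ is finitely controllable for every warded set $\Sigma_T$ of typed TGDs.*
3. *$\Sigma_T\cup F$ is finitely controllable for every set $\Sigma_T$ of typed inclusion dependencies.*

The main step is the following.

**Proposition 5.2.** *From the schema one can compute a number $k_0$ with the following property. If $F$ does not have depth at most $k_0$, then there are typed inclusion dependencies $\Sigma_T$, a one-fact database $D$, and a ground atom that holds in all finite models of $D\cup\Sigma_T\cup F$ but not in all models.*

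*Proof of Theorem 5.1.* If $\Sigma_T$ is typed, each canonical type of $\Sigma_T\cup F$ lies within one of the given types. So an instance that is well typed for the canonical typing is well typed for the given one. Theorem 4.1 now gives (1)⇒(2). The implication (2)⇒(3) is immediate, and Proposition 5.2 gives (3)⇒(1).

These implications also show that $F$ is shallow if and only if it has depth at most $k_0$. A null of stage $k_0+1$ keeps its stage in the subinstance formed by one shortest derivation of it, which has at most $(r+1)^{k_0+1}$ facts. So the condition can be tested by a finite search. ∎

### 5.1 From a Deep Derivation to an Infinite Chain

We prove Proposition 5.2. The aim is a periodic chain, with finitely many parameters, in which the values at one link determine values arbitrarily far ahead. We can then argue as we did for $\eta_1$ in Example 1.1.

Call a set $X$ of positions of a relation *saturated* if it contains $p$ whenever $X'\to p$ is in $F$ and $X'\subseteq X$. The empty set is saturated, and so are intersections of saturated sets. Let $\mathrm{ag}(f,g)$ be the set of positions on which two facts of one relation agree, and let $\mathrm{pos}(f,H)=\{p:f[p]\in H\}$. We use two restatements of the definitions:

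- an instance satisfies $F$ if and only if all sets $\mathrm{ag}(f,g)$ are saturated;
- in an instance without constants, $H$ is closed if and only if all sets $\mathrm{pos}(f,H)$ are saturated.

Below, "large" always means above a bound computable from the schema.

**Step 1: a narrow derivation.** Let $M\models F$ be well typed, and let $a^*$ be a null of large stage over a set $S_0$. For each null $a$ of positive stage, fix a fact $f_a$ and an FD $X_a\to p_a$ that produce it at that stage.

We build a finite instance $T$ without constants, together with a homomorphism $h:T\to M$. Start with no facts, and *process* a null $b$ with $h(b)=a^*$. To process a null $u$, do nothing if $h(u)$ is a constant or lies in $S_0$. Otherwise let $a=h(u)$, and add a fact $g'$ with $h(g')=f_a$ and $g'[p_a]=u$, as follows.

- If some existing fact $g$ has $g[p_a]=u$, then $g'$ copies $g$ on the least saturated set $X$ containing $p_a$, and has distinct fresh nulls elsewhere. This is consistent with $h$, because $h(g)$ and $f_a$ agree on $p_a$ and hence on $X$.
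- Otherwise, $g'$ has distinct fresh nulls in all positions except $p_a$.

Then process $g'[p]$ for each $p\in X_a$. The stages of the images decrease, so the construction terminates.

In the first case, $\mathrm{ag}(g',g'')=\mathrm{ag}(g,g'')\cap X$ for every earlier fact $g''$ of the relation. In the second case, this set is empty. Hence $T\models F$. Moreover, $T$ is well typed, and no fact repeats a value.

Let $S$ be the set of nulls that $h$ maps to constants or into $S_0$. Then $b\in\mathrm{cl}(S)$ in $T$. Choose a minimal subinstance $J\subseteq T$ in which this still holds, and restrict $S$ to the values of $J$. Applying $h$ to a derivation shows that the stage of $b$ in $J$ is at least that of $a^*$ in $M$. So $J$ has a large number of facts.

All values that a new fact of $T$ shares with earlier facts lie in a single earlier fact. So $T$ has a tree decomposition with bags of at most $r$ values. By duplicating bags, make it binary, with each fact assigned to its own leaf. Walk down from the root, always moving to a child whose subtree holds at least half of the remaining facts of $J$. The non-empty sets of facts left behind, followed by the final leaf, partition $J$ into *blocks* $J_1,\dots,J_L$ with $L\ge\log_2|J|$.

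The *cut* $Y_c$ is the set of values that occur both in $J_1\cup\dots\cup J_c$ and in $J_{c+1}\cup\dots\cup J_L$. Each cut lies in a bag, so $|Y_c|\le r$.

By the sunflower lemma [12], a long enough sequence of sets of size at most $r$ has a subsequence of any prescribed length whose pairwise intersections all coincide. After merging blocks, we may therefore assume that any two cuts intersect in the same set $K$, and that $L$ is still large. A value outside $K$ then occurs in one block or in two consecutive blocks.

**Step 2: a flow across many cuts.** Let $H_i$ be the closure of $S$ in $J\setminus J_i$. By minimality, $b\notin H_i$. Since $|K|\le r$, there are $i<j$ with $j-i$ large and $H_i\cap K=H_j\cap K$. Let $Y_e$ be a cut midway between $J_i$ and $J_j$.

The sets $H_i$ and $H_j$ differ on $Y_e$. Otherwise, we could take $H_j$ on the values to the left of the cut and $H_i$ on those to its right. The resulting set would be closed in $J$, contain $S$ and omit $b$.

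Reversing the order of the blocks if necessary, assume that $H_j\setminus H_i$ meets $Y_e$. Put
$$H'=H_j,\qquad H=H_i\cap H_j,\qquad V_c=Y_c\cap(H'\setminus H).$$
Both $H$ and $H'$ are closed in $J\setminus(J_i\cup J_j)$, they agree on $K$, and $V_e\neq\emptyset$.

For $i\le c<e$, call $W$ a *barrier at $c$* if $H\subseteq W\subseteq H'$, the set $W$ is closed in $J_{c+1}\cup\dots\cup J_e$, and $W\cap V_e=\emptyset$. Let $\mathcal B_c$ be the family of the sets $W\cap V_c$, for $W$ a barrier at $c$. We claim that
$$\emptyset\in\mathcal B_c\qquad\text{and}\qquad V_c\notin\mathcal B_c.\tag{2}$$
The first part holds because $H$ is a barrier. For the second, suppose that a barrier $W$ contains $V_c$. Take $H'$ on the values of the blocks up to $J_c$, take $W$ on those of $J_{c+1},\dots,J_e$, and take $H$ on those of the later blocks. These choices agree on shared values. They define a set that contains $S$ and is closed in $J\setminus J_j$, and that therefore contains $H'$. But it misses $V_e$, a contradiction.

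**Step 3: a periodic chain.** For $i\le c<e$, enumerate $Y_c$ as a tuple, starting with a fixed enumeration of $K$. Call its coordinates *slots*. The *trace* of a fact on $Y_c$ consists of its relation name and the information of which positions hold which slots. The *profile* of $c$ records:

- the number and the types of the slots, and which slots lie in $H$ and in $H'$;
- $\mathcal B_c$, as a family of sets of slots;
- the set of traces on $Y_c$ of the facts in $J_1\cup\dots\cup J_c$.

The number of profiles is bounded in terms of the schema. So there are $c_0<c_1<c_2<e$ with the same profile. Let $G=J_{c_1+1}\cup\dots\cup J_{c_2}$.

Take disjoint copies $G^t$ of $G$, for $t\in\mathbb Z$, and write $f^t$ for the copy of a fact $f$. For each slot in $H'$, identify its $Y_{c_2}$-value in $G^t$ with its $Y_{c_1}$-value in $G^{t+1}$. Call the result $P$, and let $\tau$ be the automorphism that shifts each $G^t$ to $G^{t+1}$.

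Let $H_P$ and $H'_P$ be the sets of copies of values in $H$ and in $H'$. Both are closed in $P$. The copies of a value in $K\cap H'$ merge into a fixed point of $\tau$, which lies in $H_P$. Every other value of $P$ occurs in one copy of $G$ or in two consecutive copies. Let $V^t$ be the tuple that copies $V_{c_1}$ in $G^t$, or equivalently $V_{c_2}$ in $G^{t-1}$.

*Claim A. $P\models F$.*

Two facts in the same copy agree as they do in $J$. Consider $f^t$ and $g^{t'}$ with $t<t'$.

If $t'=t+1$, choose a fact $f'$ to the left of $Y_{c_1}$ whose trace on $Y_{c_1}$ is the trace of $f$ on $Y_{c_2}$. It shares with $g$ only values of $Y_{c_1}$. If $t'\geq t+2$, choose $f'$ in the same way for $Y_{c_0}$. It shares with $g$ only values of $Y_{c_0}\cap Y_{c_1}=K$. In both cases,
$$\mathrm{ag}(f^t,g^{t'})=\mathrm{ag}(f',g)\cap\mathrm{pos}(g,H'),$$
which is saturated. This proves the claim.

*Claim B. For every $t\ge1$, the closure of $H_P\cup V^0$ in $G^0\cup\dots\cup G^{t-1}$ meets $V^t$.*

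Let $W\subseteq H'_P$ be this closure, and let $W_l$ be the set of slots of $V^l$ whose values lie in $W$. Write $\mathcal B=\mathcal B_{c_1}=\mathcal B_{c_2}$.

Suppose $W_{l+1}\in\mathcal B$, where $0\le l<t$, and take a barrier at $c_2$ that witnesses this. Combine it, on the blocks after $J_{c_2}$, with the set of values of $G$ whose copies in $G^l$ lie in $W$. The two agree on their shared values, and together with $H$ they form a barrier at $c_1$. So $W_l\in\mathcal B$.

If $W_t$ were empty, then (2) and downward induction would give $W_0\in\mathcal B$. But $W_0$ is the set of all slots of $V_{c_1}$, contradicting (2). This proves the claim.

**Step 4: finitely many parameters.** Obtain $P^*$ from $P$ by identifying $u$ with $\tau^3(u)$ for every $u\in H_P$. The image $H^*$ of $H_P$ is finite, and no fact of $P^*$ repeats a value.

We check that $P^*\models F$. Given $f^t$ and $g^{t'}$, let $s$ be the unique integer with $s\equiv t\pmod 3$ and $|s-t'|\le1$. Among the shifts of $f^t$ by multiples of three, only $f^s$ can share with $g^{t'}$ a value that $\tau$ does not fix. If $s=t$, the images of the two facts agree exactly on $\mathrm{ag}(f^t,g^{t'})$. If $s\ne t$, they agree exactly on $\mathrm{ag}(f^s,g^{t'})\cap\mathrm{pos}(g,H)$, since all fixed points lie in $H_P$. Both sets are saturated, by Claim A and because $H$ is closed in $G$.

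**Step 5: the inclusion dependencies.** Claim B is invariant under shifts, and there are finitely many slots. So there are a slot $o$ and an infinite set $E$ of positive integers such that, for all $t\in E$,
$$V^0[o]\text{ lies in the closure of }H_P\cup V^{-3t}\text{ in }G^{-3t}\cup\dots\cup G^{-1}.\tag{3}$$

Read the image of $G^0\cup G^1\cup G^2$ in $P^*$ as a set of atoms. Use the variables $\mathbf h$ for $H^*$, $\mathbf v$ for $V^0$, $\mathbf v'$ for $V^3$, and $\mathbf z$ for the other values. With new relations *goal*, *link* and *late*, let $\Sigma_T$ consist of
$$\mathit{goal}(\mathbf h,\mathbf v')\to\exists\mathbf v\,\mathbf z\ \mathit{link}(\mathbf h,\mathbf v,\mathbf v',\mathbf z)$$
and the rules $\mathit{link}(\mathbf h,\mathbf v,\mathbf v',\mathbf z)\to\alpha$. Here $\alpha$ ranges over the atoms just described, $\mathit{goal}(\mathbf h,\mathbf v)$ and $\mathit{late}(\mathbf v[o])$. These are typed inclusion dependencies. Regard the values of $H^*$ and $V^0$ as constants, and put
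$$D=\{\mathit{goal}(H^*,V^0)\},\qquad Q=\mathit{late}(V^0[o]).$$

The image of $\bigcup_{t<0}G^t$ in $P^*$ expands to a model of $D\cup\Sigma_T\cup F$. In it, *late* holds only the values $V^{-3t}[o]$ for $t\ge1$. So it is a countermodel.

Now let $N$ be a finite model. Following the inclusion dependencies from $D$ yields a homomorphism $\theta:\bigcup_{t<0}G^t\to N$. It fixes $V^0$, sends each value of $H_P$ to its constant in $H^*$, and sends $V^{-3t}[o]$ into *late* for all $t\ge1$. Since $N$ is finite, there are $t<t'$ in $E$ with $\theta(V^{-3t})=\theta(V^{-3t'})$.

The maps $\theta$ and $\theta\circ\tau^{-3(t'-t)}$ are homomorphisms from $G^{-3t}\cup\dots\cup G^{-1}$ to $N$, and they agree on $H_P\cup V^{-3t}$. Since $N\models F$, they agree on the closure of this set. By (3),
$$V^0[o]=\theta\bigl(V^{-3(t'-t)}[o]\bigr),$$
so $N\models Q$. This proves Proposition 5.2. ∎

### 5.2 Keys: A Syntactic Criterion

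Suppose that each relation has a family of non-empty, pairwise incomparable *keys*, and that $F$ consists of the FDs $X\to p$ with $X$ a key. The *key graph* has the positions as vertices. It has an edge $p\Rightarrow p'$ if the relation of $p'$ has a key $X$ such that $p'\notin X$, $X\neq\{p\}$, and $X$ contains a position of the same type as $p$.

**Corollary 5.3.** *A set of keys over a typed schema is finitely controllable with every warded set of typed TGDs if and only if its key graph is acyclic.*

*Proof.* By Theorem 5.1, it suffices to show that acyclicity is equivalent to shallowness.

Let a null of stage $j+1\ge2$ be produced at position $p'$ of a fact $f$ by a key $X$. Some null of $f$ on $X$ has stage $j$. Say it is produced at position $p$ of a fact $g$, so that all nulls of $g$ have stage at most $j$. If $X=\{p\}$, then $f=g$, which is impossible. So $p\Rightarrow p'$. Hence, if the graph is acyclic, the depth is at most the number of positions.

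Conversely, take a walk $p_0\Rightarrow\dots\Rightarrow p_l$. Let its $i$-th edge be witnessed by the key $X_i$ and the position $q_i\in X_i$. Take facts $f_1,\dots,f_l$, with $f_i$ in the relation of $p_i$. All their values are distinct nulls, except that $f_{i+1}[q_{i+1}]=f_i[p_i]$.

Two of these facts agree at most on a single position $q_{i+1}=p_i$. This position is then a proper part of $X_{i+1}$, so it is not a key. Thus the keys hold. Let $S$ consist of $f_1[q_1]$ and the values of each $f_i$ on $X_i\setminus\{q_i\}$. By induction, $f_i[p_i]$ has stage $i$. A cycle therefore makes the depth unbounded. ∎

For example, take $\mathit{edge}(\mathit{id},\mathit{source},\mathit{target})$ with keys $\{\mathit{id}\}$ and $\{\mathit{source},\mathit{target}\}$, where identifiers have their own type. These keys are shallow, although each joins on positions that the other equates. By contrast, $\mathit{lecture}(\mathit{teacher},\mathit{room},\mathit{hour})$ with keys $\{\mathit{teacher},\mathit{hour}\}$ and $\{\mathit{room},\mathit{hour}\}$ is deep, even when the three types are distinct.

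## 6 Conclusion

Safe taintedness was designed to keep EGDs from interfering with the chase. For negation-free warded rules, and with taint shared along existential variables, it also guarantees that finite and unrestricted query answering coincide. Harmlessness does not. The guarantee extends to all shallow EGDs, and for typed FDs it extends no further.

We have proved the converse, and the decidability of shallowness, only for FDs. Both remain open for arbitrary EGDs. Our decision procedure is an exhaustive search, so the exact complexity of recognising shallow FDs is also open.
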